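\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\NN}{\operatorname{NN}}
\newcommand{\BNN}{\operatorname{BNN}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\claim}[1]{\medskip\noindent\emph{Claim #1.}}

\title{Boundaries and Ladders in Nearest-Neighbour Representations\\
of Threshold and Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear threshold function has a nearest-neighbour representation with two
real prototypes. We ask how many are needed when the prototypes must be
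vertices of the Boolean cube and the weights are arbitrary. For equal
weights, the worst case is known to be $(5/4)^n$, up to polynomial factors.

We show that the worst case for general weights has order $2^n$. An explicit
threshold function with integer weights of size $O(\sqrt n)$ needs a fifth
of the cube, and for large $n$ none needs more than $49$ per cent of it. For
monotone functions we find the extremal proportion exactly: it tends to one
half.

We then determine the typical complexity. Almost every threshold function,
in the uniform distribution on all such functions, needs
$(2+o(1))2^n\sqrt{\ln n/(\pi n)}$ Boolean prototypes. This is asymptotically
one half of its vertex boundary.

The three lower bounds have a common source. The distance to the prototype
set is constant on every bichromatic component, and this forces a
representation to contain one of every two consecutive components in certain
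long sequences.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A set of labelled prototypes represents a Boolean function $f$ if, at every
point of $\cube$, the nearest prototypes carry the value of $f$. The smallest
number of prototypes is written $\NN(f)$ if they range over $\R^n$, and
$\BNN(f)$ if they must be cube points. The functions with $\NN(f)\leq2$ are
exactly the linear threshold functions. We ask what these functions cost in
Boolean prototypes, both in the worst case and typically.

Hajnal, Liu, and Tur\'an \cite[Theorem~4]{HLT22} showed that majority is
cheap, but that the symmetric threshold function at level
$\lfloor n/3\rfloor$ has exponential Boolean complexity. DiCicco, Podolskii,
and Reichman \cite{DPR25} recorded their estimate at every level. Anthony
\cite[Section~5]{Anthony26} expressed the complexity of every symmetric
threshold function through a covering number, and found that the maximum is
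$(5/4)^n$ up to polynomial factors. He also treated some weighted functions
obtained from these by disjunction. We know of no larger lower bound for any
threshold function. Kilic, Sima, and Bruck \cite{KSB24} study the related
problem in which each coordinate of a prototype may have $O(\log n)$ bits,
and conjecture that polynomially many prototypes then suffice.

Equal weights turn out to be exceptional. For all large $n$,
\[
 0.2\cdot2^n\leq\max_{f\text{ threshold}}\BNN(f)\leq0.49\cdot2^n
\]
(Theorem~\ref{thm:hardest}). In particular, the largest possible ratio
$\BNN(f)/\NN(f)$ has order $2^n$. Parity \cite{HLT22} and random symmetric
functions \cite{Anthony26} had given lower bounds of order $2^n/n$ for this
ratio. For the wider class of monotone functions we obtain the sharp constant
(Theorem~\ref{thm:monotone}):
\[
 \max_{f\text{ monotone}}\BNN(f)=\left(\tfrac12-o(1)\right)2^n.
\]
Thus a monotone function can match the smaller of the two limiting values
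found for a uniformly random Boolean function in
\cite[Theorem~7.1]{Anthony26}. Finally, almost every threshold function
satisfies
\[
 \BNN(f)=\left(\tfrac12+o(1)\right)|\partial f|
 =(2+o(1))\,2^n\sqrt{\frac{\ln n}{\pi n}},
\]
where $\partial f$ is the set of points with an oppositely labelled neighbour
(Theorem~\ref{thm:typical}). The order of magnitude of $|\partial f|$ in terms
of the weights was determined by Keller and Klein \cite{KK17}. The issue here
is how much of the boundary a representation must contain. For majority in
odd dimension $n\geq3$, it need contain none of it.

Our starting point is Anthony's observation that a Boolean prototype set is a
union of components of the graph of bichromatic edges. He uses it to reduce
the symmetric case to vertex covers of paths \cite[Section~8]{Anthony26}.
There, the edges of the paths come from monochromatic components consisting
of two layers, whereas a monotone function has at most two monochromatic
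components in all. We obtain a path constraint in another way, from the
distance to the prototype set. Most of the work then lies in proving that the
components on the path are large.

Section~\ref{sec:definitions} fixes the notation, and
Section~\ref{sec:structure} gives the general lower and upper bounds.
Sections~\ref{sec:monotone} and~\ref{sec:threshold} treat the hardest monotone
and threshold functions, and Section~\ref{sec:random} the typical threshold
function. Section~\ref{sec:open} lists some open problems.

\section{Definitions and notation}
\label{sec:definitions}

A \emph{representation} of $f:\cube\to\{0,1\}$ is a non-empty set
$S\subseteq\cube$ such that $f(p)=f(x)$ whenever $p$ is a point of $S$ at
minimum Hamming distance $d_H$ from $x$. The least size of a representation
is $\BNN(f)$. It is unchanged by permuting or complementing coordinates.
We identify points with subsets of $[n]$, and write $x+i$ and $x-i$ for the
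result of adding or removing a coordinate. A point is \emph{positive} or
\emph{negative} according as its value is $1$ or $0$.

As in \cite{Anthony26}, let $H_f$ be the graph on $\cube$ formed by the cube
edges $xy$ with $f(x)\ne f(y)$. The word \emph{component} always refers to
$H_f$, and the word \emph{neighbour} to the cube. The \emph{boundary}
$\partial f$ is the set of non-isolated vertices of $H_f$. The other points
are \emph{interior}.

For monotone $f$, the \emph{level} of $x$ is
\[
 \lambda(x)=|x|-f(x).
\]
The ends of an edge of $H_f$ have the same level, and the ends of any other
cube edge have levels differing by one. In particular, the level is constant
on each component.

A \emph{threshold function} is given by $f(x)=1$ if and only if $L(x)>0$,
where $L(x)=\sum_iw_ix_i-\theta$. We call $L(x)$ the \emph{margin}, and always
choose it to be non-zero on the cube. After complementing coordinates, the
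weights $w_i$ are non-negative and $f$ is monotone. We write
$w(P)=\sum_{i\in P}w_i$. An event holds \emph{with overwhelming probability}
if it fails with probability $O(n^{-K})$ for every fixed $K$. In asymptotic
arguments, $n$ is assumed sufficiently large.

\section{Structural constraints}
\label{sec:structure}

\subsection{Depth and ladders}

The first lemma uses the triangle-inequality argument of
\cite[proof of Theorem~4(c)]{HLT22}. Its case of distance zero is
\cite[Proposition~4.1]{Anthony26}.

\begin{lemma}\label{lem:depth}
If $S$ represents $f$, then $d_H(x,S)$ is constant on every component.
\end{lemma}

\begin{proof}
Let $xy$ be an edge of $H_f$, and let $p\in S$ be closest to $y$. Since
$f(p)\ne f(x)$, the point $p$ is not closest to $x$. Hence
$d_H(x,S)<d_H(x,p)\leq d_H(y,S)+1$, so $d_H(x,S)\leq d_H(y,S)$. The reverse
inequality follows by symmetry.
\end{proof}

Call this constant the \emph{depth} of the component. We say that a component
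$C$ \emph{leans on} another component $C'$ if some point of $C$ has all its
neighbours in $C\cup C'$. A \emph{ladder} is a sequence
$(C_\ell)_{\ell\in\Lambda}$ of distinct components, indexed by an interval of
integers, in which consecutive members lean on each other.

\begin{lemma}[Ladder bound]\label{lem:ladder}
Every representation contains at least one of any two consecutive members of
a ladder. Consequently,
\[
 \BNN(f)\geq\frac12\sum_{\ell,\ell+1\in\Lambda}
 \min\{|C_\ell|,|C_{\ell+1}|\}.
\]
\end{lemma}

\begin{proof}
Suppose that $C$ has depth $r\geq1$ and that $x\in C$ has all its neighbours
in $C\cup C'$. Some neighbour of $x$ is at distance $r-1$ from the prototype
set. It is not in $C$, so $C'$ has depth $r-1$. Two components leaning on each
other therefore cannot both have positive depth. For the inequality, sum over
consecutive pairs, noting that each component lies in at most two of them.
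\end{proof}

\subsection{Alternate levels}

Suppose that $S$ is a union of components and is \emph{dominating}, meaning
that each $x\notin S$ has a neighbour in $S$. All such neighbours have the
value $f(x)$, since otherwise $x$ would belong to $S$. Hence $S$ is a
representation. This is the argument of \cite[Lemma~7.2]{Anthony26}, and the
parity classes used next also appear in that section.

\begin{proposition}\label{prop:upper}
Every monotone function $f$ on $\cube$, with $n\geq3$, satisfies
\[
 \BNN(f)\leq2^{n-1}
 \qquad\text{and}\qquad
 \BNN(f)\leq\frac12|\partial f|+O\!\left(\frac{2^n\ln n}{n}\right).
\]
\end{proposition}

\begin{proof}
The conjunction of all the variables is represented by $1^n$ and its $n$
neighbours, and dually for the disjunction. Both bounds hold in these cases.
For any other monotone function, every point has a neighbour of the same
value, and hence of the opposite level parity. The points of even level and
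the points of odd level are then both dominating unions of components. This
proves the first bound.

For the second, split $\partial f$ by level parity, and let $S_0$ be the
smaller part. Suppose that $x$ is neither in $S_0$ nor adjacent to it. If
$x\in\partial f$, every neighbour with the same value has the level parity of
$S_0$, so is interior. If $x$ is interior and positive, so are all its upper
neighbours, by monotonicity; the negative case is dual. Thus the closed
neighbourhood of $x$ contains an interior point, and it contains at least
$n/4$ of them when $n/4\leq|x|\leq3n/4$.

Add each interior point to $S_0$ independently with probability
$\min\{1,4\ln n/n\}$. For each point still undominated, add an interior point
of its closed neighbourhood. The result is a dominating union of components.
A point with $n/4\leq|x|\leq3n/4$ needs the last step with probability at most
$1/n$, and the other points form an exponentially small proportion of the
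cube. The expected number of added points is therefore $O(2^n\ln n/n)$.
\end{proof}

\section{The hardest monotone functions}
\label{sec:monotone}

To attain the bound $2^{n-1}$ asymptotically, we construct a ladder containing
almost the whole cube. A variant of the tribes function of Ben-Or and Linial
\cite{BL85} allows a typical point to rearrange a few coordinates without
leaving its component. Those coordinates can then be set to a rare pattern,
which allows all the others to be rearranged.

\begin{theorem}\label{thm:monotone}
The maximum of $\BNN(f)$ over monotone functions on $\cube$ is
$(1/2-o(1))2^n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper}, only the lower bound is needed. Put
$q=\lceil\log_2n\rceil$. Take disjoint sets of coordinates $Y$ and $Y'$, of
sizes $8q$ and $16q$, and put $Z=Y\cup Y'$. Divide $Y$ into an even half and
an odd half, each consisting of $q$ groups of two pairs. For $0\leq t<n$, the
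\emph{key} $K_t$ lies in the half given by the parity of $t$. It takes one
pair from each group, according to the binary digits of $t$. Thus
$|K_t|=2q$, consecutive keys are disjoint, and
\begin{equation}\label{eq:keys}
 |K_{t'}\setminus(K_t\cup K_{t+1})|\geq2\qquad(t'\ne t,t+1).
\end{equation}

Let $J$ be the set of integers within $q^{2/3}$ of $12q$, and put
$b=\lfloor q/2\rfloor$ and $m=\lceil2^bq^{-5/6}\rceil$. For each $k\in J$,
take $m$ sets of $b$ coordinates, called the \emph{tribes of type $k$}. All
tribes are disjoint from each other and from $Z$. The set $F$ of remaining
coordinates has size $n-o(n)$. Define $f(x)=1$ if and only if
\begin{enumerate}
 \item[(A)] $x$ contains a key $K_t$ with $t<|x|$, or
 \item[(B)] $x$ contains a tribe whose type is at most $|x\cap Z|$.
\end{enumerate}
This function is monotone. Let $\Lambda$ consist of the integers in
$[n/4,3n/4]$. For $\ell\in\Lambda$, an \emph{$\ell$-hub} is a negative point
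of size $\ell$ containing $K_\ell$. All its upper neighbours are positive.

\claim{1} The $\ell$-hubs lie in a single component $C_\ell$.

Two $\ell$-hubs that differ by exchanging one element are joined through their
union. Exchanging an element outside $K_\ell\cup F$ for an unused element of
$F$ takes a hub to a hub. Hence every hub is joined to a point $K_\ell\cup X$
with $X\subseteq F$ and $|X|=\ell-2q$. All such points are hubs, and they are
connected by exchanges. This proves Claim~1.

Call a negative point $x$ \emph{gated} if it contains no tribe, the number
$k=|x\cap Z|$ belongs to $J$, and $x$ misses exactly one element of some tribe
of type $k$.

\claim{2} Every gated point of size $\ell\in\Lambda$ belongs to $C_\ell$.

Let $x$ be gated, with missing element $e$. Suppose that $j\in x\cap Z$, that
$i\in Z\setminus x$, and that $x-j+i$ is negative. Then
\[
 x,\qquad x+e,\qquad x+e-j,\qquad x+e-j+i,\qquad x-j+i
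\]
is a path in $H_f$. Indeed, the second and fourth points satisfy (B). The
third fails (B), since its only tribe has type $k$ and it has $k-1$ elements
in $Z$. It fails (A) because $x$ does. The last point is again gated.

Using such exchanges, move the elements of $x\cap Y$ into $Y'$ one at a time,
and then move $2q$ elements from $Y'$ onto $K_\ell$. There is room, since
$2q\leq k\leq16q$. The only key created is $K_\ell$, so every point reached is
negative. The final point is an $\ell$-hub, proving Claim~2.

\claim{3} The sequence $(C_\ell)_{\ell\in\Lambda}$ is a ladder.

The components have different levels, so they are distinct. Let
$\ell,\ell+1\in\Lambda$. Choose $y$ of size $\ell+1$, with
$y\cap Y=K_{\ell+1}$ and $|y\cap Z|=12q$, missing exactly one element of every
tribe. It is an $(\ell+1)$-hub, so its upper neighbours are in $C_{\ell+1}$.
Its lower neighbours are gated, since $m\geq2$ and $12q-1\in J$. Hence
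$C_{\ell+1}$ leans on $C_\ell$.

Next choose $x=K_\ell\cup K_{\ell+1}\cup X$ of size $\ell+1$, with
$X\subseteq F$. It is positive, its lower neighbours are negative, and some of
them are $\ell$-hubs. So $x$ and its lower neighbours lie in $C_\ell$. For
$i\notin x$ and $j\in K_\ell$, the point $x+i-j$ contains no tribe, and by
\eqref{eq:keys} its only key is $K_{\ell+1}$. It is therefore an
$(\ell+1)$-hub, and its positive neighbour $x+i$ lies in $C_{\ell+1}$. This
proves Claim~3.

\medskip
A uniformly random point contains a key with probability at most $n2^{-2q}$,
and a tribe with probability at most $|J|m2^{-b}=O(q^{-1/6})$. By Chebyshev's
inequality, $k=|x\cap Z|$ lies in $J$ with probability $1-o(1)$. Given such a
$k$, the probability that no tribe of type $k$ has exactly one missing element
is $(1-b2^{-b})^m\leq\exp(-bq^{-5/6})=o(1)$. Thus all but $o(2^n)$ points are
gated, and Lemma~\ref{lem:ladder} gives
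\[
 \BNN(f)\geq\frac12\sum_{\ell,\ell+1\in\Lambda}
 \min\left\{\binom n\ell,\binom n{\ell+1}\right\}-o(2^n)
 =\left(\frac12-o(1)\right)2^n.\qedhere
\]
\end{proof}

\section{The hardest threshold functions}
\label{sec:threshold}

\subsection{A sufficient condition for a large ladder}

Let $f$ be a threshold function with positive weights. Fix $0<\delta\leq a\leq A$,
and put $M=\{i:a\leq w_i\leq A\}$. Let $E$ be a proper subset of $[n]$
containing $[n]\setminus M$, and let $\Lambda$ be an interval of integers.
We shall prescribe the coordinates in $E$ and use the others to adjust the
level and the margin. Consider the following conditions.
\begin{enumerate}
 \item[(T1)] Every weight is at least $\delta$, and some coordinate in $E$ has
 weight $a$. When the weights in $M$ are sorted, consecutive ones differ by at
 most $a/2$.
 \item[(T2)] If $w_i>A$, there are distinct $j,j'\in E$, both of weight less
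 than $w_i$, with $\delta\leq w_j+w_{j'}-w_i\leq a$.
 \item[(T3)] For every $\ell\in\Lambda$, every assignment to $E$ extends to a
 point of level $\ell$ with margin in $(0,\delta)$, and to one of level $\ell$
 with margin in $(-\delta,0)$.
 \item[(T4)] There are numbers $a=t_0<t_1<\cdots<t_s$ and disjoint non-empty
 \emph{blocks} $B_1,\ldots,B_s\subseteq E$ such that the weights in $B_k$ lie
 in $[t_k,2t_{k-1})$. For $k<s$, the block $B_k$ has at least four
 coordinates, each of weight at most $t_s-\delta$. Every coordinate of weight
 greater than $t_s-\delta$ belongs to $E$.
\end{enumerate}

\begin{proposition}\label{prop:criterion}
Suppose that \textup{(T1)--(T4)} hold. Let $U$ be the set of points $x$ such
that $\lambda(x)\in\Lambda$ and $|L(x)|<t_s$, that $x$ is non-constant on each
of $B_1,\ldots,B_{s-1}$, and that $x_i=f(x)$ for some $i\in B_s$. Then
\[
 \BNN(f)\geq\frac{|U|}2-\frac{2^n}{\sqrt{n-|E|}}.
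\]
\end{proposition}

\begin{proof}
Call $x$ \emph{central} if $|L(x)|<a$. Fix $\ell\in\Lambda$, and let $U_\ell$
be the set of points of $U$ of level $\ell$.

\claim{1} The central points of level $\ell$ with a given assignment outside
$M$ lie in one component.

Suppose that $x$ and $x-j+i$ are central points of the same value, with
$i,j\in M$. They are joined through $x-j$ if they are positive, and through
$x+i$ if they are negative.

Now let $x$ and $x'$ be two of the points in the claim, with the same value.
Their margins lie in a common interval $I$, either $(0,a)$ or $(-a,0)$, and
$|x\cap M|=|x'\cap M|$. Sort $M$ by increasing weight, and let $p_1<p_2<\cdots$
and $p'_1<p'_2<\cdots$ be the positions occupied by $x$ and $x'$. If $r$ is
the largest index with $p_r<p'_r$, then position $p_r+1$ is vacant, and we may
move $p_r$ up to it. If $r$ is the smallest index with $p_r>p'_r$, we may
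likewise move $p_r$ down. Either move reduces $\sum_r|p_r-p'_r|$ and changes
the margin, in the corresponding direction, by at most $a/2$.

When both moves are available, move up if the margin is below the midpoint of
$I$, down if it is above, and towards zero if it is at the midpoint. Since the
margin is never zero, it stays in $I$. When only one move is available, the
new margin lies between $L(x)$ and $L(x')$. Repeating this joins $x$ to $x'$.

Finally, let $i\in E$ have weight $a$. By (T3), one of our points has $x_i=1$
and margin in $(0,\delta)$. Then $x-i$ is central and negative, which links
the two values and proves Claim~1.

\claim{2} All central points of level $\ell$ lie in one component $C_\ell$.

Call two assignments to $[n]\setminus M$ equivalent if Claim~1 associates the
same component with them. We show, by induction on $w_i$, that changing any
one coordinate $i\notin M$ preserves the equivalence class.

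If $w_i<a$, use (T3) to extend the assignment with $x_i=1$ to a point $x$ of
level $\ell$ and margin in $(0,\delta)$. Then $x-i$ is central and negative,
as required.

If $w_i>A$, start from the assignment with $x_i=0$, and take $j,j'$ from (T2).
By induction, we may change those of $j,j'$ that lie outside $M$ freely. Use
(T3) to choose an extension $x$ of level $\ell$, with $x_j=x_{j'}=1$ and margin
in $(0,\delta)$. The points
\[
 x,\qquad x-j,\qquad x-j+i,\qquad x-j+i-j'
\]
are alternately positive and negative, and the last has margin
$L(x)-(w_j+w_{j'}-w_i)\in(-a,0)$. Restoring $j$ and $j'$ by induction, where
necessary, proves Claim~2.

\claim{3} We have $U_\ell\subseteq C_\ell$.

Start at a point of $U_\ell$ and process $k=s,s-1,\ldots,1$. At the start of
step $k$ we shall have $|L|<t_k$, with $B_1,\ldots,B_k$ untouched. If
$|L|<t_{k-1}$, do nothing. Otherwise, flip a coordinate $i\in B_k$ whose value
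equals the current value of $f$; one exists by the definition of $U$. Since
$w_i>|L|$, this traverses an edge of $H_f$. The new absolute margin is
$w_i-|L|<t_{k-1}$. We end at a central point, proving Claim~3.

\claim{4} The sequence $(C_\ell)_{\ell\in\Lambda}$ is a ladder.

Let $\ell,\ell+1\in\Lambda$. By (T3) and (T4), there is a point $x$ of level
$\ell$ and margin in $(0,\delta)$ that contains every coordinate of weight
greater than $t_s-\delta$, and has at least two zeros and two ones in each of
$B_1,\ldots,B_{s-1}$. Its lower neighbours are negative, so they lie in
$C_\ell$. Its upper neighbours contain $B_s$ and have margin in $(0,t_s)$, so
they lie in $U_{\ell+1}$. Thus $C_\ell$ leans on $C_{\ell+1}$. For the other
direction, take in the same way a point of level $\ell+1$ and margin in
$(-\delta,0)$ containing no coordinate of weight greater than $t_s-\delta$.
Its upper neighbours lie in $C_{\ell+1}$ and its lower neighbours in $U_\ell$.
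This proves Claim~4.

\medskip
Put $r=n-|E|$. By the theorems of Sperner and Dilworth, each subcube obtained
by fixing $E$ can be partitioned into $\binom r{\lfloor r/2\rfloor}\leq2^r/\sqrt r$
chains, and the symmetric chain decomposition \cite{BTK51} does so with chains
that skip no layer. The margin and the level are non-decreasing along a chain.
Each chain therefore meets $U\cap f^{-1}(0)$ in an interval, and likewise
$U\cap f^{-1}(1)$. Passing to the next point of such an interval is injective
and raises the level by one, and it is possible for all but two points of $U$
on each chain. Hence
\[
 \sum_{\ell,\ell+1\in\Lambda}\min\{|U_\ell|,|U_{\ell+1}|\}
 \geq|U|-\frac{2^{n+1}}{\sqrt r},
\]
and Lemma~\ref{lem:ladder} completes the proof.
\end{proof}

\subsection{A constant proportion of the cube}

We now choose geometrically spaced weights. The lighter blocks are larger, so
that a constant proportion of the points are non-constant on all of them.

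\begin{theorem}\label{thm:hardest}
For all sufficiently large $n$, there is a threshold function $f$ on $\cube$,
with positive integer weights at most $32\sqrt n+1$, such that
$\BNN(f)\geq2^n/5$. Moreover, every threshold function on $\cube$ satisfies
$\BNN(f)\leq0.49\cdot2^n$.
\end{theorem}

\begin{proof}
Choose $s$ with $16\sqrt n\leq2^s<32\sqrt n$, and put $t_k=2^k+1$. Let $B_s$
consist of two coordinates of weight $t_s$. For $1\leq k<s$, let $B_k$ consist
of $s-k+3$ coordinates of weight $t_k$. The blocks have $O(\ln^2n)$
coordinates and total weight $O(\sqrt n)$. Divide the other coordinates as
evenly as possible between the weights $2$ and $3$, and put
$\theta=\lfloor w([n])/2\rfloor+1/2$.

Take $\delta=1$, $a=2$, and $A=3$. Let $E$ consist of the blocks and one
coordinate of weight $2$, and let $\Lambda$ be the set of integers within
$n^{2/3}$ of $n/2$. Conditions (T1) and (T4) are immediate, and (T2) holds
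because $2t_{k-1}-t_k=1$. For (T3), we must select $i$ coordinates of weight
$2$ and $j$ of weight $3$ outside $E$, where
\[
 i+j=n/2+O(n^{2/3}),\qquad 2i+3j=5n/4+O(\sqrt n)
\]
are prescribed integers. The solution is integral, with
$i,j=n/4+O(n^{2/3})$, so the selection is possible.

Let $x$ be uniformly random. It is non-constant on all of
$B_1,\ldots,B_{s-1}$ with probability at least $1-\sum_{j\geq1}2^{-j-2}=3/4$.
Condition on this event. The block counts $|x\cap B_{s-j}|$ remain independent
and symmetric. Their variances are at most $(j+3)/4$, since only the extreme
values have been removed, and for $j=1$ the variance is $4/7$. Write
\[
 L(x)=t_s\bigl(|x\cap B_s|-1\bigr)+L'(x).
\]
Then $L'$ does not depend on $B_s$, its mean is $0$ or $-1/2$, and
\[
 \frac{\mathbb E(L')^2}{t_s^2}
 \leq\frac17+\sum_{j\geq2}\frac{j+3}{4^{j+1}}+\frac{9}{4\cdot16^2}+o(1)
 =\frac17+\frac19+\frac9{1024}+o(1)<0.27.
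\]
So $|L'|<t_s$ with conditional probability at least $0.73$. In that case,
three of the four assignments to $B_s$ give $|L|<t_s$ and have a coordinate
equal to $f(x)$. They are the two non-constant assignments, together with $11$
if $L'<0$ and $00$ if $L'>0$. Since only $o(2^n)$ points have level outside
$\Lambda$,
\[
 |U|\geq\left(\tfrac34\cdot0.73\cdot\tfrac34-o(1)\right)2^n>0.41\cdot2^n.
\]
Proposition~\ref{prop:criterion} gives the first assertion.

For the second, assume that $w_1\geq\cdots\geq w_n\geq0$. If
$|\partial f|\leq\frac{29}{30}2^n$, apply Proposition~\ref{prop:upper}.
Suppose otherwise, and define subsets of $\{0,1\}^{n-1}$ by
\[
 D_0=\{y:f(0,y)=1\},\qquad D_1=\{y:f(1,y)=0\}.
\]
These sets are disjoint. If $y$ belongs to either, then one of $(0,y)$ and
$(1,y)$ has $|L|>w_1$, so is interior. Their densities $\mu_0,\mu_1$ therefore
satisfy $\mu_0+\mu_1\leq1/15$.

If $y\notin D_0$ has a neighbour in $D_0$, then changing the first zero of $y$
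gives such a neighbour. That zero is among the first four coordinates of $y$,
except on a set of density $1/16$. Hence the closed neighbourhood of $D_0$ has
density at most $5\mu_0+1/16$. The same argument applies to $D_1$, so the
closed neighbourhood $D$ of $D_0\cup D_1$ has density at most $11/24$. For
$y\notin D$, the pair $\{(0,y),(1,y)\}$ is a component. If $D'$ is a
dominating set of $\{0,1\}^{n-1}$ of size $o(2^n)$, then
$\{0,1\}\times(D\cup D')$ is a dominating union of components. Its size is at
most $(11/24+o(1))2^n$.
\end{proof}

\begin{remark}
Integer weights of order $\sqrt n$ are necessary. For weights in
$\{1,\ldots,W\}$, the margin takes at most $2W$ values on $\partial f$, each
on an antichain. Sperner's theorem and Proposition~\ref{prop:upper} then give
$\BNN(f)=O(W2^n/\sqrt n)$. Adding variables of weight zero does not increase
$\BNN(f)$, since the prototypes can be padded with zeros.
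\end{remark}

\section{Boolean complexity of a uniformly random threshold function}
\label{sec:random}

\begin{theorem}\label{thm:typical}
Let $F_n$ be uniformly distributed on the set of threshold functions on
$\cube$. Then
\[
 \frac{\BNN(F_n)}{2^n\sqrt{\ln n/n}}\xrightarrow{\Pr}\frac2{\sqrt\pi},
 \qquad
 \frac{|\partial F_n|}{2^n\sqrt{\ln n/n}}\xrightarrow{\Pr}\frac4{\sqrt\pi}.
\]
\end{theorem}

We first find suitable weights for almost every threshold function, and then
verify (T1)--(T4). Besides the inequalities of Hoeffding, Hanson--Wright, and
Berry--Esseen, we use the following results. A \emph{sign matrix} has
independent uniform entries in $\{-1,1\}$, and $c,C>0$ are absolute constants.
\begin{enumerate}
 \item[(R1)] Xie \cite[Theorem~1]{Xie26}: the number of threshold functions on
 $\cube$ is $(2+o(1))\binom{2^n-1}n$, and hence $(2+o(1))2^{n^2}/n!$.
 \item[(R2)] Rudelson and Vershynin \cite{RV08}: the least singular value of
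 an $n\times n$ sign matrix is at most $\rho/\sqrt n$ with probability at most
 $C\rho+e^{-cn}$.
 \item[(R3)] Rudelson and Vershynin \cite[Theorem~4.3]{RV09}, in codimension
 one: with probability at least $1-e^{-cn}$, every unit vector $u$ in the
 kernel of an $n\times(n+1)$ sign matrix satisfies
 $\dist(tu,\Z^{n+1})\geq c\min\{t,\sqrt n\}$ for all $0<t<c\sqrt n\,e^{cn}$.
 \item[(R4)] Zaitsev \cite[Theorem~1.1]{Zaitsev87}, in the coupling form given
 by Strassen's theorem: let $\rho>0$. A sum of independent centred vectors in
 $\R^k$, each of norm at most $\tau$, can be coupled with a centred Gaussian
 vector of the same covariance so that their distance exceeds $\rho$ with
 probability at most $Ck^{5/2}\exp(-c\rho/(k^{5/2}\tau))$.
\end{enumerate}

\subsection{Typical weights}

Fix $0<\varepsilon<1/4$ and $0<\eta<1$, and put $\beta_n=\sqrt{2\ln n}$. A
\emph{cell} is an interval $I=(j\eta,(j+1)\eta)$, with $j$ an integer, that is
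contained in $(0,(1-\varepsilon)\beta_n)$. Let $\gamma(I)=\Pr(|g|\in I)$ for a
standard Gaussian $g$. Then $\gamma(I)\geq n^{-1+\varepsilon}$ for every cell.
Let $c_0<1$ be an absolute positive constant smaller than the constant $c$ in
(R3). A vector $v=(v_0,\ldots,v_n)$ of length $\sqrt n$ is \emph{typical} if
\begin{enumerate}
 \item[(V1)] $n^{-3}<|v_i|<(1+\varepsilon)\beta_n$ for every $i$, and
 $\sum_i|v_i|^3<n\ln\ln n$;
 \item[(V2)] every cell $I$ contains $|v_i|$ for more than
 $(1-\eta)\gamma(I)n$ indices $i\in[n]$;
 \item[(V3)] $\dist(tv,\Z^{n+1})>c_0\sqrt n$ for all $1\leq t\leq n^{20}$.
\end{enumerate}
The typical vectors form an open subset of the sphere, closed under negation.

Nguyen and Vu \cite{NV16} showed that the kernel vector of a sign matrix
resembles a Gaussian vector. The next two lemmas follow their method, which
builds on that of Tao and Vu \cite{TV10}. We give the proofs because we need
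relative error estimates for events of probability close to $1/n$.

\begin{lemma}\label{lem:flat}
Let $h$ be an integer with $\ln^2n\leq h\leq\sqrt n$, let $m\in\{n,n+1\}$, and
let $m-h\leq k\leq m$. With overwhelming probability, every unit vector $u$ in
the kernel of a $k\times m$ sign matrix has $\|u\|_\infty\leq10h/\sqrt n$.
\end{lemma}

\begin{proof}
Fix a column $i$, and at least $n/(3h)$ disjoint sets $J$ of $2h$ other
columns. For each $J$, there are at most $k-h$ columns outside $J\cup\{i\}$.
They are annihilated by an orthogonal projection of rank $h$ depending only on
them. By the Hanson--Wright inequality, each column in $J\cup\{i\}$ has a
projection of length between $\sqrt h/2$ and $2\sqrt h$, except with
probability $2e^{-ch}$. With overwhelming probability this holds for all $i$
and $J$. Given $u$ and $i$, some $J$ has $\sum_{j\in J}u_j^2\leq3h/n$.
Projecting the relation between the columns gives
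$|u_i|\leq4\sum_{j\in J}|u_j|\leq4\sqrt{6h^2/n}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $X$ be an $n\times(n+1)$ sign matrix, and let $v$ be a uniformly chosen
vector of length $\sqrt n$ in its kernel. Then $v$ is typical with probability
$1-o(1)$.
\end{lemma}

\begin{proof}
Condition (V3) follows from (R3). By (R2) with $\rho=n^{-2}$, with probability
$1-o(1)$ all the matrices obtained by deleting one column have least singular
value greater than $n^{-5/2}$. Then $|v_i|\sqrt n\geq n^{-5/2}\sqrt{n-v_i^2}$
for every $i$, which gives the lower bound in (V1).

The coordinates of $v$ are exchangeable, and we next compare $v_1,v_2$ with
Gaussians. Put $d=\lceil\ln^{20}n\rceil$. By Lemma~\ref{lem:flat},
$\|v\|_\infty=O(\ln^2n)$ with overwhelming probability. Hoeffding's inequality
for sampling without replacement then gives
$v_1^2+\cdots+v_d^2=d(1+O(\ln^{-5}n))$ with overwhelming probability. If $u$ is
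the unit vector in the direction of $(v_1,\ldots,v_d)$, it follows that
\begin{equation}\label{eq:normalise}
 v_i=\sqrt d\,u_i+O(\ln^{-3}n)\qquad(i=1,2).
\end{equation}

Condition on the columns of $X$ other than $1,\ldots,d$. Choose a
$(d-1)\times n$ matrix $\Pi$ with orthonormal rows that annihilates them. By
Lemma~\ref{lem:flat}, its entries are $O(d/\sqrt n)$ with overwhelming
probability. The images under $\Pi$ of columns $1,\ldots,d$ are conditionally
independent, with identity covariance, and each is a sum of independent
centred vectors of norm $O(d^{3/2}/\sqrt n)$. The matrix formed by these
images annihilates $u$. Applying (R4) to each image, with $\rho=n^{-2/5}$, we
obtain a $(d-1)\times d$ standard Gaussian matrix $G$ such that
$\|Gu\|\leq n^{-1/3}$ with overwhelming probability.

Write $G^{\mathsf T}G=\Gamma\operatorname{diag}(\sigma_0^2,\ldots,\sigma_{d-1}^2)\Gamma^{\mathsf T}$,
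where $0=\sigma_0\leq\sigma_1\leq\cdots$. Giving its columns random signs, we
may take $\Gamma$ to be a uniformly random orthogonal matrix independent of
the $\sigma_j$. For $K\geq1$, the value $\sigma_K$ is at least the least
singular value of the first $d-K$ columns of $G$. This in turn is at least
$d^{-1/2}$ times the least distance from one of those columns to the span of
the others. Each distance is distributed as the length of a standard Gaussian
vector in $\R^K$, so
\[
 \Pr(\sigma_K<n^{-1/6})\leq d\bigl(n^{-1/6}\sqrt d\bigr)^K.
\]
Thus $\mathcal E=\{\sigma_1<n^{-1/6}\}$ has probability at most $n^{-1/7}$,
and $\sigma_{30}<n^{-1/6}$ has probability at most $n^{-4}$. If
$\sigma_K\geq n^{-1/6}$ and $\|Gu\|\leq n^{-1/3}$, then $u$ is within
$n^{-1/6}$ of the span of the first $K$ columns of $\Gamma$.

Realise the first two rows of $\Gamma$ by applying Gram--Schmidt to
independent standard Gaussian vectors $g_1,g_2\in\R^d$, independent of the
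$\sigma_j$. With overwhelming probability their entries are at most $\ln n$ in
absolute value, $\|g_i\|=\sqrt d+O(\ln n)$, and
$\langle g_1,g_2\rangle=O(\sqrt d\ln n)$. Then
$\sqrt d\,\Gamma_{ij}=g_{ij}+O(\ln^{-8}n)$ for $i=1,2$. Let $\chi_i$ be the
length of $(g_{i1},\ldots,g_{i,30})$, and put $\kappa=\ln^{-2}n$. Together with
\eqref{eq:normalise}, we have shown that, outside an event of probability
$O(n^{-4})$, for $i=1,2$,
\begin{equation}\label{eq:coupling}
 |v_i|\leq\chi_i+\kappa,\qquad\text{and}\qquad
 \bigl||v_i|-|g_{i1}|\bigr|\leq\kappa\quad\text{unless $\mathcal E$ occurs}.
\end{equation}

The first inequality gives $\Pr(|v_1|\geq(1+\varepsilon)\beta_n)=o(1/n)$ and
$\mathbb E|v_1|^3=O(1)$. A union bound and Markov's inequality complete (V1).

For (V2), let $I$ be a cell. Moving its endpoints by $\kappa$ changes
$\gamma(I)$ by a factor $1+O(\kappa\beta_n)$, and
$\Pr(\chi_1\geq\inf I-\kappa)\leq(\ln n)^{O(1)}\gamma(I)$. Since
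$\mathcal E,g_1,g_2$ are independent, \eqref{eq:coupling} yields
\[
 \Pr(|v_1|\in I)=\bigl(1+O(\ln^{-3/2}n)\bigr)\gamma(I),\qquad
 \Pr(|v_1|,|v_2|\in I)\leq\bigl(1+O(\ln^{-3/2}n)\bigr)\gamma(I)^2.
\]
By Chebyshev's inequality, (V2) fails for $I$ with probability
$O(n^{-\varepsilon}+\ln^{-3/2}n)$. There are only $O(\sqrt{\ln n})$ cells.
\end{proof}

To pass to the uniform distribution on functions, we use the standard device
of counting the regions of an arrangement by their lowest vertices.

\begin{lemma}\label{lem:transfer}
A proportion $1-o(1)$ of the threshold functions on $\cube$ have a margin
$v_0/2+\sum_{i=1}^nv_i(x_i-1/2)$ with $v$ typical.
\end{lemma}

\begin{proof}
Call the other functions exceptional. After perturbing and rescaling, every
threshold function has a margin of this form with $v_0=1$ or $v_0=-1$. Fix the
sign. The functions concerned correspond to the regions cut out in $\R^n$ by
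the $2^n$ hyperplanes $v_0+\sum_iv_i\xi_i=0$, for $\xi\in\{-1,1\}^n$.

Choose a linear height function that is non-constant on every line obtained by
intersecting hyperplanes. The regions on which it is unbounded below all meet
one sufficiently low level set. There are therefore at most
$\sum_{j<n}\binom{2^n}j=o(2^{n^2}/n!)$ of them.

Translate the hyperplanes slightly so that no $n+1$ have a common point. Each
remaining region persists and has a unique lowest vertex, and no vertex is
lowest for two regions. Assign to the region the $n$ hyperplanes through that
vertex. This assignment is injective. If the translations are small enough,
the original positions of these $n$ hyperplanes meet in a single point, which
lies in the closure of the original region.

For an exceptional function, that point is not proportional to a typical
vector, because the typical set is open. So the matrix with the corresponding
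rows $(1,\xi)$ has rank $n$ and no typical kernel vector. Choosing $n$ rows
$(1,\xi)$ independently and multiplying them by random signs gives a sign
matrix with the same kernel. By Lemma~\ref{lem:kernel}, there are only
$o(2^{n^2}/n!)$ such sets of rows. Now apply (R1).
\end{proof}

\subsection{Small adjustments of the margin}

Condition (T3) requires a margin smaller than every weight. The next lemma
supplies the fine adjustments, by a Fourier argument of the kind used in local
limit theorems.

\begin{lemma}\label{lem:adjust}
Fix $0<\alpha\leq(c_0/10)^2$. Let $v$ be typical and put $w_i=|v_i|$. Suppose
that $R\subseteq[n]$ has size at least $(1-4\alpha)n$ and that
$w_i\leq1/\alpha$ on $R$. For $n^{-4}\leq u\leq1/6$, there are disjoint
$P,Q\subseteq R$ with $|P|=|Q|\leq\lceil\ln^2n\rceil$ and
$3u/4<w(P)-w(Q)<u$.
\end{lemma}

\begin{proof}
Write $\|y\|_{\Z}$ for the distance from $y$ to $\Z$. Put
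$D=\lceil10/c_0\rceil$ and $\zeta=c_0/(10D)$. We claim that, for
$1\leq\tau\leq n^{19}$, the mean of $\|\tau(w_i-w_j)\|_{\Z}^2$ over $i,j\in R$
exceeds $\zeta^2$. Otherwise, fix $j$ for which the mean over $i$ is at most
$\zeta^2$. By Dirichlet's theorem, $\|p\tau w_j\|_{\Z}\leq1/D$ for some integer
$1\leq p\leq D$. Then
\[
 \dist(p\tau v,\Z^{n+1})
 \leq\left(D\zeta+\frac1D\right)\sqrt n+\frac12\sqrt{4\alpha n+1}<c_0\sqrt n,
\]
contrary to (V3).

Choose $r=\lceil\ln^2n\rceil$ independent uniform pairs $(i,j)\in R^2$, with
differences $y_1,\ldots,y_r$ of weights. With probability $1-o(1)$, the $2r$
indices are distinct. Apply Hoeffding's inequality at each point of a grid of
mesh $1/n$, and use $|y_k|\leq1/\alpha$ between grid points. This shows that
we may fix the pairs so that also
\[
 \sum_{k=1}^r\|\tau y_k\|_{\Z}^2\geq\zeta^2r/3\qquad(1\leq\tau\leq n^{19}).
\]

Let $Y=\sum_k\epsilon_ky_k$, where the $\epsilon_k$ independently take the
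values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Every value of $Y$ has the
form $w(P)-w(Q)$ with $P,Q$ disjoint and $|P|=|Q|\leq r$. The function
\[
 \psi(\tau)=\mathbb Ee^{2\pi i\tau Y}=\prod_k\cos^2(\pi\tau y_k)
\]
is non-negative. It is at least $1/2$ for $|\tau|\leq1/n$, and at most
$e^{-\zeta^2r}$ for $1\leq|\tau|\leq n^{19}$.

Let $\varphi$ be the symmetric triangular probability density on $[3u/4,u]$.
Its Fourier transform has modulus at most $1$ and is $O((u\tau)^{-2})$. Its
real part is at least $\cos(2\pi u)\geq1/2$ for $|\tau|\leq1$. Splitting the
inversion integral at $|\tau|=1$ and $|\tau|=n^{19}$ gives
\[
 \mathbb E\varphi(Y)=\int\operatorname{Re}\widehat\varphi(\tau)\,\psi(\tau)\,d\tau
 \geq\frac1{2n}-2n^{19}e^{-\zeta^2r}-O(n^{-11})>0.
\]
Hence $Y$ takes a value in $(3u/4,u)$.
\end{proof}

\subsection{The limiting Boolean complexity}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
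Fix $0<\varepsilon<1/4$. Let $\alpha\leq(c_0/10)^2$ be the reciprocal of a
sufficiently large absolute integer, and put $\eta=\alpha/10$. By
Lemma~\ref{lem:transfer}, after complementing coordinates, it suffices to
consider a function $f$ with margin
\[
 L(x)=v_0/2+\sum_{i=1}^nw_i(x_i-1/2),\qquad w_i=|v_i|,
\]
where $v$ is typical.

Put $\delta=n^{-3}$, and let $a$ and $A$ be the least and greatest weights in
$(\alpha,1/\alpha)$. By (V2), $a<\alpha+\eta$ and $|M|\geq(1-2\alpha)n$.
Reserve $\lceil\ln^2n\rceil$ coordinates with weights in each cell. Let $E$
consist of these, the coordinates outside $M$, and one coordinate of weight
$a$. Let $\Lambda$ be the set of integers within $n^{2/3}$ of $n/2$.

Consecutive weights in $M$ differ by at most $2\eta$, so (T1) holds. If
$w_i>A$, then by (V1) the interval $(w_i/2+\eta,w_i/2+3\eta)$ contains a cell.
Two of its reserved coordinates give (T2). For (T4), put $t_k=\alpha+2k\eta$
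for $1\leq k\leq s$, where $s$ is the largest index for which
$(t_s,t_s+\eta)$ is a cell. Let $B_k$ be the set reserved for
$(t_k,t_k+\eta)$. Since $t_k+\eta\leq t_{k-1}+3\eta<2t_{k-1}$, condition (T4)
holds, and $t_s=(1-\varepsilon)\beta_n-O(1)$.

It remains to verify (T3). Put $u_j=(3/4)^ja$, and let $J=O(\ln n)$ be the
first index with $u_J<\delta$. Repeated use of Lemma~\ref{lem:adjust} gives
pairwise disjoint sets $P_0,Q_0,\ldots,P_J,Q_J$ outside $E$, such that
$|P_j|=|Q_j|\leq\lceil\ln^2n\rceil$ and
\[
 d_j=w(P_j)-w(Q_j)\in(3u_j/4,u_j).
\]
Thus $a<2d_0$, $d_j<2d_{j+1}$, and $d_J<\delta$. Let $R$ be the set of
coordinates outside $E$ and these sets. It is obtained from $M$ by deleting
$O(\ln^3n)$ coordinates.

Fix $\ell\in\Lambda$ and an assignment to $E$. Set the coordinates of each
$P_j$ to one and those of each $Q_j$ to zero. To reach size $\ell+1$, we must
add a set $T\subseteq R$ of a prescribed size $k=|R|/2+O(\alpha n)$. Any
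$O(\alpha n)$ coordinates have total weight $O(\sqrt\alpha\,n)$, by
Cauchy--Schwarz. The resulting margin is therefore
\[
 w(T)-w(R)/2+O(\sqrt\alpha\,n),
\]
with an absolute implicit constant.

Both $\Pr(|g|<0.4)$ and $\Pr(|g|>1)$ exceed $0.3$. By (V2), the set $R$ has at
least $n/4$ weights below $0.4$ and at least $n/4$ above $1$. Its heaviest $k$
coordinates consequently give a margin of at least $0.07n-O(\sqrt\alpha\,n)$,
which is positive for small $\alpha$. Likewise, its lightest $k$ give a
negative margin. Pass from one choice to the other by exchanging coordinates
adjacent in the weight order of $R$. Each exchange alters the margin by at
most $2\eta$, so some choice has margin in $(0,a)$.

Now, for $j=0,\ldots,J$ in turn, exchange $P_j$ for $Q_j$ if the margin
exceeds $d_j$. After step $j$, the margin lies in $(0,d_j)$. We end at a point
of level $\ell$ with margin in $(0,\delta)$. For a margin in $(-\delta,0)$,
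argue in the same way with size $\ell$ and with the roles of $P_j$ and $Q_j$
interchanged. This proves (T3).

For uniform $x$, the margin has mean $O(\beta_n)$ and variance $(1-o(1))n/4$.
By (V1), the error in the Berry--Esseen theorem is
$O(\ln\ln n/\sqrt n)=o(\beta_n/\sqrt n)$. Hence, for $t$ of order $\beta_n$,
\[
 \Pr(|L(x)|<t)=(2+o(1))\,t\sqrt{\frac2{\pi n}}
 =(4+o(1))\frac t{\beta_n}\sqrt{\frac{\ln n}{\pi n}}.
\]
With overwhelming probability, $x$ has level in $\Lambda$ and is non-constant
on every block. Such a point belongs to $U$ if $|L(x)|<t_s$. On the other
hand, every boundary point has $|L(x)|<(1+\varepsilon)\beta_n$. Writing
$N=2^n\sqrt{\ln n/(\pi n)}$, Propositions~\ref{prop:criterion}
and~\ref{prop:upper} give
\[
 (2-2\varepsilon-o(1))N\leq\BNN(f)\leq\tfrac12|\partial f|+o(N)
 \leq(2+2\varepsilon+o(1))N.
\]
Since $\varepsilon$ was arbitrary, both limits follow.
\end{proof}

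\section{Open problems}
\label{sec:open}

\paragraph{The hardest threshold functions.}
We have not optimised either constant in Theorem~\ref{thm:hardest}. Does the
maximum of $\BNN(f)/2^n$ over threshold functions converge, and if so, to
what?

\paragraph{Monotone functions.}
The construction in Theorem~\ref{thm:monotone} is shown to approach $1/2$ only
at the rate of a power of $1/\ln n$. We do not know whether the deficit can be
made polynomially small in $n$.

\paragraph{Intermediate weights.}
For equal weights, the Boolean complexity is governed by a covering design
\cite{Anthony26}. For typical weights, it is half the boundary. It remains to
find the exponential rate when the weights take a fixed number of values in
fixed proportions, and to characterise the threshold functions whose Boolean
complexity is polynomial.

\end{document}
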